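# A Sampling Proof of the Existence Theorem for First-Order Bayesian Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order probabilistic theory describes infinitely many random variables through local conditional distributions, and it has a meaning only if these fit together. For multi-entity Bayesian networks (MEBN), this is guaranteed by Laskey's main existence theorem. The theorem applies to simple MEBN theories, in which each random variable has one local distribution and finite causal depth, but possibly infinitely many parents. The original proof applies Kolmogorov's extension theorem at every depth and once more at the end. This paper constructs the random variables directly, from one independent uniform number each. The proof consists of one induction and one application of Fubini's theorem. A second induction shows that the distribution is the only one with the given local distributions and the independence properties of the graph. Local distributions with infinitely many parents are interpreted as limits. If a limit loses mass, a case the original proof does not treat, the lost mass goes to a designated value. Finally, for any first-order language with a recursive vocabulary, one auxiliary constant is shown to suffice for a MEBN theory that gives every satisfiable sentence positive probability.

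**Keywords:** Bayesian network, existence theorem, first-order logic, multi-entity Bayesian network, random variable, structural equation

## 1 Introduction

Graphical models let a modeler describe a large probability distribution a few variables at a time. When there are finitely many variables, the local descriptions can be multiplied to obtain the joint distribution. First-order languages give up this convenience. A single statement about machines applies to infinitely many potential machines, and a quantified sentence depends on infinitely many of its instances. It then requires proof that the local descriptions define a distribution at all.

Laskey (2006) founded first-order Bayesian logic on such a result. Her Theorem 1, the main existence theorem, says that every simple MEBN theory has a joint distribution consistent with its local distributions. The proof builds finite-dimensional distributions by integrating products of local distributions, observes that they are compatible, and extends them, one depth after another. The later and more general theorem of Wu, et al. (2018) is also proved through compatible families of marginals.

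This paper avoids marginals by placing all the random variables on one probability space from the start. Each variable receives its own uniform random number, and uses it to draw a value from the local distribution selected by its parents. That number affects only the variable and its descendants. It is therefore still uniform when the non-descendants are given, so the variable has the required conditional distribution. This way of representing a Bayesian network is classical (e.g., Druzdzel and Simon, 1993). The contribution here is to show that it proves the MEBN theorem with no extension theorem and no restriction on the number of parents.

Section 2 illustrates the construction for ordinary Bayesian networks. Section 3 gives the definitions, explains how limits of local distributions are taken, and states the theorem. Section 4 gives a short construction for Laskey's companion result on satisfiable sentences. Section 5 reviews related work, and Section 6 is a summary. The existence theorem is proved in the appendix.

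## 2 Bayesian Networks

A Bayesian network consists of an acyclic directed graph and a distribution for each node given its parents. Suppose that a machine's belt is broken with probability 0.1, and that its engine overheats with probability 0.8 if the belt is broken and 0.05 otherwise. Take independent numbers $U_1$ and $U_2$, uniform on $[0,1)$. Declare the belt broken if $U_1<0.1$. Declare the engine overheated if $U_2$ is below 0.8 or 0.05, according to the state of the belt. Because the belt does not depend on $U_2$, the engine has the stated conditional probabilities.

This argument does not count the parents of a node. Nor does it list the nodes in a sequence with parents first, which would be impossible if a node had infinitely many parents. It requires only that the parents be defined before the child.

## 3 Multi-Entity Bayesian Networks

Definitions 1–3 summarize the formalism of Laskey (2006). Definitions 4 and 5 make precise what it means for a joint distribution to agree with it.

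### 3.1 Entities and Random Variables

The *unique identifiers* are the truth-values $\mathsf T$ and $\mathsf F$, the undefined symbol $\bot$, and the entity identifiers $\varepsilon_1,\varepsilon_2,\dots$. Substituting identifiers for the ordinary variables of a term such as *EngineStatus*($m$) produces a *random variable instance*. The instances of a theory form a countable set $\mathcal N$. Each instance $v$ has a set $A_v$ of identifiers as its *possible values*. A *world* is a point $x=(x_v)$ of $\Omega=\prod_{v\in\mathcal N}A_v$, and a *joint distribution* is a probability measure on the product $\sigma$-algebra of $\Omega$.

### 3.2 MEBN Fragments

***Definition 1:*** A *MEBN fragment* (MFrag) has finitely many *context* constraints, *input* terms and *resident* terms. The input and resident terms are the nodes of an acyclic *fragment graph* in which the inputs are roots. Each resident term has a local distribution.

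Let $v$ be an instance of a resident term, and consider a binding of the MFrag's ordinary variables that produces $v$. An *influencing configuration* for $v$ assigns possible values to the resulting instances of the context random variables and of the term's parents, in such a way that the context constraints hold.

A *partial world state* assigns possible values to all the context and parent instances that can be formed from a given finite set of identifiers. Its *influence counts* for $v$ record how many influencing configurations it contains for each pattern of parent values. ■

***Definition 2:*** A *local distribution* supplies numbers $\pi_v(a\mid S)$, for each instance $v$ of its term and each partial world state $S$, subject to the following conditions (Laskey's 3a–3e).

- *2a.* $\pi_v(\cdot\mid S)$ is a probability distribution.
- *2b.* It is concentrated on $A_v$, which is recursively enumerable.
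- *2c.* Some algorithm, given $S$ and a recursive set $A\subseteq A_v\setminus\{\bot\}$, has output $\pi_v(A\mid S)$ from some time onward. It need not halt.
- *2d.* $\pi_v(\cdot\mid S)$ is determined by the influence counts.
- *2e.* For each $a\in A_v$ and each increasing sequence $S_1\subset S_2\subset\cdots$, the numbers $\pi_v(a\mid S_n)$ are eventually constant.

The distribution used when there are no influencing configurations is the *default distribution*. ■

### 3.3 MEBN Theories

The *parents* of an instance $v$ are the context instances arising from bindings that produce $v$, together with the instances that occur in its influencing configurations.[^1] Thus the influence counts for $v$ depend only on the values of its parents. Ancestors and descendants are defined from parents as usual. We write $\mathrm{nd}(v)$ for the set of instances other than $v$ and its descendants.

[^1]: Laskey's Definition 6 mentions input and context terms. Parents resident in the same MFrag must be counted as well, as her proof also requires.

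***Definition 3:*** A set of MFrags is a *simple MEBN theory* if it meets the following conditions (Laskey's 7a–7d).

- *3a.* The parent relation has no cycles.
- *3b.* For each $v$, the chains of parents ending at $v$ have bounded length. The greatest length is the *depth* of $v$.
- *3c.* Each instance is resident in exactly one MFrag, which supplies $A_v$ and $\pi_v$.
- *3d.* The specifications of the MFrags are recursively enumerable. ■

A parent has smaller depth than its child. Since there may be infinitely many parents, the local distributions must be carried from partial world states to worlds.

***Definition 4:*** Fix an increasing sequence of finite sets exhausting the identifiers. For an instance $v$ and a world $x$, let $S_n(x)$ be the partial world state that $x$ determines on the $n$th set. Designate one value $a_v^*\in A_v$, taking $\bot$ if it is possible. Set

$$p_v(a\mid x)=\lim_{n\to\infty}\pi_v(a\mid S_n(x))\quad(a\ne a_v^*),\qquad p_v(a_v^*\mid x)=1-\sum_{a\ne a_v^*}p_v(a\mid x).\quad■$$

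The limits exist by 2e. They do not depend on the exhausting sequence, because any two such sequences have subsequences that interleave. Two properties of $p_v$ will be used.

- **$p_v(\cdot\mid x)$ is a probability distribution.** By 2a, the limits are non-negative and every finite sum of them is at most 1.
- **$p_v(a\mid x)$ is a measurable function of the values of the parents of $v$.** By 2d, each $\pi_v(a\mid S_n(x))$ is a function of finitely many of these discrete values. Limits and countable sums preserve measurability.

If the limits for all $a\in A_v$ sum to 1, then $p_v(a_v^*\mid x)$ equals its limit too, and the designated value plays no role. This is always so when the whole distribution $\pi_v(\cdot\mid S_n)$ is eventually constant. That is the form of 2e stated by Laskey and Costa (2005) and used in Laskey's proof. As written, however, 2e allows mass to escape. A node whose value is the number of its influencing configurations satisfies 2e, but all its limits are zero in a world with infinitely many such configurations. No conditional distribution can equal these limits, so some convention is needed.

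***Definition 5:*** A joint distribution $P$ is *consistent with the local distributions* if, for all $v\in\mathcal N$ and $a\in A_v$,

$$P\big(x_v=a\mid x_{\mathrm{nd}(v)}\big)=p_v(a\mid x)\quad\text{almost surely.}\tag{1}$$

■

Equation (1) says both that $v$ has the prescribed distribution given its parents, and that it is independent of its other non-descendants given its parents.

***Theorem 1:*** Every simple MEBN theory has exactly one joint distribution that is consistent with its local distributions, in the sense of Definitions 4 and 5. ■

The proof is in the appendix. The existence assertion is Laskey's Theorem 1. The convention about escaping mass sacrifices nothing: if a distribution has conditional probabilities equal to all the limits, then it satisfies (1), and so it is the distribution of Theorem 1.

## 4 Representation Power

A MEBN theory determines a random interpretation of its symbols. The *identity* random variable $\Diamond(\varepsilon)$ has value $\varepsilon$ or $\bot$, and the domain consists of the entity identifiers with $\Diamond(\varepsilon)=\varepsilon$. The probability of a sentence is the probability that it is true in this interpretation. In a *generative* theory there are no findings (asserted observations), the resident terms are constants or symbols applied to ordinary variables, and almost surely no instance has as its value an entity identifier outside the domain.

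Laskey's Theorem 6 concerns one particular generative theory, and allows sentences to mention identifiers. From it she concludes that a MEBN theory can give positive probability to every satisfiable sentence of a given language. We prove this conclusion with a different theory, which picks a sentence at random and then describes a model of it.

***Theorem 2:*** Let $\mathcal L$ be a first-order language with equality and a recursive vocabulary, and let $\psi_1,\psi_2,\dots$ be an effective list of its sentences. There is a generative simple MEBN theory, on the symbols of $\mathcal L$ and one further constant $K$, in which each satisfiable $\psi_k$ has probability at least $2^{-k}$.

We use Henkin's lemma (Henkin, 1949; Marker, 2002, Section 2.1). Let $\Gamma$ be a finitely satisfiable set containing each sentence or its negation. Suppose that whenever $\exists u\,\phi(u)\in\Gamma$, some $\phi(c)$ is in $\Gamma$, with $c$ from a fixed set $C$ of constants. Then $C$, with $c$ and $c'$ identified when $(c=c')\in\Gamma$, is the domain of a model of $\Gamma$ whose relations and functions are read from the atomic sentences of $\Gamma$.

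***Proof:*** Fix $k$ and add $\varepsilon_k,\varepsilon_{k+1},\dots$ to $\mathcal L$ as new constants. Start with $\{\psi_k\}$ if it is satisfiable, and with the empty set otherwise. For each sentence $\theta$ of the enlarged language in turn, add $\theta$ if the result is satisfiable, and add $\neg\theta$ if not. When the sentence added is $\exists u\,\phi(u)$, also add $\phi(c)$ for the first new constant $c$ not yet used. Each stage is satisfiable, so Henkin's lemma gives a model $M_k$ of the union. Represent each element by its earliest constant. The domain $D_k$ is then a set of entity identifiers containing $\varepsilon_k$.

Let $K$ be a root with value $\varepsilon_k$ with probability $2^{-k}$. Give $\Diamond$ and each symbol of $\mathcal L$ one MFrag, with no context and with $K$ as the only parent. When $K=\varepsilon_k$, an instance of a symbol takes its value in $M_k$ if all its arguments lie in $D_k$. Likewise $\Diamond(\varepsilon)=\varepsilon$ for $\varepsilon\in D_k$. In all other cases, and by default, the value is $\bot$, except that $\Diamond$ always fixes $\mathsf T$ and $\mathsf F$. The interpretation generated when $K=\varepsilon_k$ is $M_k$, which gives the bound $2^{-k}$. Every entity value, including that of $K$, lies in the domain.

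Each instance has at most one parent and depth at most one, so only the computability conditions need checking. For $K$, the binary digits of $\sum_{\varepsilon_k\in A}2^{-k}$ are given by the decision procedure for $A$. For any other instance, the value given $K=\varepsilon_k$ can be computed by asking finitely many times whether a finite set of sentences is satisfiable. For $t=1,2,\dots$, run this computation for $t$ steps, answering "satisfiable" unless a proof search finds a refutation within $t$ steps. If the run finishes, output 1 or 0 according to whether its result is in $A$. By soundness and completeness of first-order logic, the finitely many questions of the true computation are all answered correctly once $t$ is large. The output is therefore eventually correct, as 2c requires. The procedure is uniform in the symbol, which gives 3d. ■

Conditioning on the conjunction of a finite, satisfiable set of axioms in $\mathcal L$ now yields a distribution on models of those axioms.

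## 5 Probabilistic Logics and Languages

Existence theorems have been proved for several languages that extend Bayesian networks. Jaeger (1998) treats non-recursive relational networks of Boolean variables on infinite domains. Bayesian logic programs (Kersting and De Raedt, 2001) allow recursion but require finitely many ancestors for each variable. Contingent Bayesian networks (Milch, et al., 2005) allow cycles and infinitely many parents, under conditions that leave only finitely many ancestors active in any one world. A universally quantified sentence in MEBN may need all of its parents.

Wu, et al. (2018, Theorem 3.6) state existence and uniqueness for well-founded graphs of any cardinality and general value spaces. Definition 5 is their notion of a network representing a measure. Their proof develops projective families of measures and a notion of consistency for them, and then identifies the unique consistent family. For MEBN, one could also form an infinite product kernel at each depth and invoke the Ionescu-Tulcea theorem. Both routes, like Laskey's, construct a measure from partial descriptions of it. In the proof below, the measure is the law of an explicit function of independent uniform numbers. There are no marginals to reconcile and nothing to extend.

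The ingredients of that proof are well known. Generating random sequences recursively from uniform numbers is a textbook method (e.g., Kallenberg, 2002). Druzdzel and Simon (1993) use independent uniform variables to convert a finite Bayesian network into structural equations. Closest to the present construction, Ibeling and Icard (2019) solve infinite systems of structural equations by induction on an integer time index, and note that random exogenous variables induce a distribution on the solution. They take the equations as given, whereas here the equations are obtained from the local distributions and shown to satisfy (1). The uniqueness argument is the usual one for measures that agree on a generating class.

Theorem 2 also combines known ideas. Priors that are positive on satisfiable sentences are studied by Gaifman and Snir (1982), and Hutter, et al. (2013) construct priors by mixing one chosen model for each sentence in a list. Demski (2012) gives a computably approximable prior on theories. That a satisfiable sentence has a model computable in the limit goes back to Hilbert and Bernays and to Kleene (see Kleene, 1952; Putnam, 1965). Condition 2c asks for exactly this kind of computability, so the mixture can be written as a MEBN theory.

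## 6 Summary and Discussion

A simple MEBN theory can be read as a rule for turning independent uniform numbers into a world, and its joint distribution is the law of that world. The existence proof uses the formalism only through the two properties following Definition 4 and induction along the parent relation. It does not use the computability conditions. It also applies unchanged, by well-founded induction, if bounded depth is weakened to the absence of infinite chains of ancestors. The rule is a definition and need not be an algorithm, because a node may consult infinitely many parents. The convergence of inference algorithms is a separate question and is not addressed here.

## Appendix A: Proof of Theorem 1

### A.1. Existence

Let $(U_v)_{v\in\mathcal N}$ be independent and uniform on $[0,1)$. Since $\mathcal N$ is countable, Lebesgue measure suffices for this: split the binary digits of one uniform number into disjoint infinite subsequences (Billingsley, 1995, Section 20).

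Fix a listing of each $A_v$. Given values $x$ for the parents of $v$, cut $[0,1)$ into consecutive half-open intervals $I_v(a\mid x)$ of lengths $p_v(a\mid x)$, one for each $a\in A_v$. By induction on depth, define

$$X_v=\text{the value }a\text{ for which }U_v\in I_v(a\mid X).$$

The right side involves $X$ only through the parents of $v$, which have smaller depth. The endpoints of the intervals are measurable functions of these parents. The same induction therefore shows that $X_v$ is a measurable function of $U_v$ and the uniform numbers of the ancestors of $v$. Let $P$ be the law of $X=(X_v)$.

Fix $v$ and $a$. An instance in $\mathrm{nd}(v)$ neither equals $v$ nor has $v$ as an ancestor. Hence $X_{\mathrm{nd}(v)}$ is a function of $(U_w)_{w\ne v}$, and is independent of $U_v$. It also determines the interval $I_v(a\mid X)$, because the parents of $v$ lie in $\mathrm{nd}(v)$. By Fubini's theorem,

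$$\Pr\big(X_v=a\mid X_{\mathrm{nd}(v)}\big)=\text{length of }I_v(a\mid X)=p_v(a\mid X)\quad\text{almost surely.}$$

This is (1). ■

### A.2. Uniqueness

Let $Q$ satisfy (1), and let $\mathcal G_d$ be the $\sigma$-algebra generated by the instances of depth less than $d$. Take $B\in\mathcal G_d$ and distinct instances $v_1,\dots,v_m$ of depth $d$. Every instance of depth at most $d$, other than $v_i$, lies in $\mathrm{nd}(v_i)$. In the expectation of $1_B\prod_i 1\{x_{v_i}=a_i\}$, we may therefore use (1) to replace the indicators in the product one at a time. This gives

$$Q\big(B\cap\{x_{v_1}=a_1,\dots,x_{v_m}=a_m\}\big)=\int_B\prod_{i=1}^m p_{v_i}(a_i\mid x)\,dQ.\tag{2}$$

The right side is determined by the restriction of $Q$ to $\mathcal G_d$. The events on the left are closed under intersection and generate $\mathcal G_{d+1}$. Probability measures that agree on such a class agree on the $\sigma$-algebra it generates (Billingsley, 1995, Theorem 3.3). Since $\mathcal G_0$ is trivial, induction gives $Q=P$ on every $\mathcal G_d$. The union of the $\mathcal G_d$ is closed under intersection and generates the product $\sigma$-algebra, so $Q=P$. ■

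Equation (2) is the recursion by which Laskey defines her finite-dimensional distributions. Thus $P$ is the distribution she calls $\mathcal P^{\mathrm{gen}}_{\mathcal T}$.
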